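\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\ux}{\underline{x}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Retirement Planning with Minimum Guarantees as a Game between the Beneficiary and the Fund Manager}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies a guaranteed retirement account in which the retiree chooses the withdrawals and a manager, who cares only about fees, chooses the portfolio. This is a nonzero-sum stochastic differential game with a state constraint, in which one player controls a volatility that is unbounded and may vanish. In a Black--Scholes market with constant mortality, and under the usual growth and discounting conditions, we prove that a Markov perfect equilibrium exists for general utility functions. The utilities of fees and bequest need not be concave. Withdrawals either have a cap of linear growth, which at the wealth floor differs from the interest income, or are uncapped under growth conditions that include retirees with constant relative risk aversion at least one. The equilibrium is regular: it solves the Hamilton--Jacobi--Bellman system classically outside a discrete set of wealth levels, each of which is crossed in one direction only. We then show that the guarantee can make the manager gamble. Suppose that the retiree is impatient and may withdraw more than the interest at the floor, and that the market price of risk $\theta$ is small. Then in every regular equilibrium the risky position near the floor is at least of order $1/\theta$, and there the retiree is strictly worse off than with a riskless account.

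\smallskip\noindent\textbf{Mathematics Subject Classification:} 91A15; 49L12; 91G05; 91G10
\end{abstract}

\section{Introduction}
Two parties shape a retirement account. Its owner decides how fast to spend it, and a professional decides how to invest it. A withdrawal benefits the owner but shrinks the base on which the professional's fees are charged, so their interests differ. Minimum guarantees are meant, in part, to protect the owner against this conflict.

Ren, Wang, Wong and Yam \cite{RWWY} recently solved a model with a wealth floor and a benefit floor. Their manager chooses both the benefit and the portfolio, and maximizes the sum of the two parties' utilities. The optimal risky position then tends to zero at the floor. They motivate the floors as a restraint on a manager who might shift risk to the retiree. With a single objective, however, there is no conflict to restrain. This article gives each party its own control and its own objective, and asks whether an equilibrium exists and whether the floors still make the manager prudent.

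\subsection{A Game of Retirement Planning with Minimum Guarantees}
We keep the market and the guarantees of \cite{RWWY}. The account value satisfies
\begin{equation}\label{eq:X}
\md X(t)=\bigl(rX(t)-b(t)\bigr)\md t+a(t)\bigl(\theta\,\md t+\md W(t)\bigr),\qquad X(t)\ge\ux,\quad b(t)\ge b_0.
\end{equation}
Here $r>0$ is the interest rate net of fees, $\theta>0$ is the market price of risk, and $b$ is the withdrawal rate. The \emph{risk exposure} $a$ is the amount held in the risky asset times its volatility. The retiree chooses $b$ and the manager chooses $a$, in order to maximize respectively
\begin{equation}\label{eq:J}
J_1=\mE\int_0^\infty e^{-\delta_1t}\bigl[U(b(t))+B(X(t))\bigr]\md t,\qquad
J_2=\mE\int_0^\infty e^{-\delta_2t}G(X(t))\,\md t.
\end{equation}
The rates $\delta_i$ include a constant force of mortality. The function $B$ is the mortality-weighted utility of the bequest, and $G$ collects the manager's utilities from running and terminal fees. The problem of \cite{RWWY} is to maximize $J_1+J_2$ with $\delta_1=\delta_2$. We also allow a cap $b\le\bar b(X)$, as in capped drawdown contracts.

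\subsection{Related Works}
Control problems with a running utility of wealth are treated in \cite{DFG} under a solvency constraint, and in \cite{FGG,BCLY} by transforms that make the Hamilton--Jacobi--Bellman (HJB) equation semilinear. The work \cite{RWWY} combines such a transform with both floors, and does not need a concave utility of wealth. Non-concave utility at a random horizon is studied in \cite{DNS}. All these problems have one decision maker. In the game each player has a different marginal value, and the transform for one player does not make the other's equation semilinear.

The classical existence theorems for Markov equilibria of stochastic differential games \cite{BG,BF,Man} assume that the noise is nondegenerate and uncontrolled. Without noise, even one-dimensional games are delicate, and value functions with kinks have to be admitted; see \cite{CP,BP}. Our game lies between these classes, because one player decides where the noise vanishes. We know of no existence theorem that covers it. The admissibility condition that we derive for kinks is the one familiar from vanishing viscosity \cite{CL}; conditions of this type are used for games in \cite{BP}.

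Managerial risk taking is usually traced to option-like pay or to liquidation rules \cite{Car,HJ}. In \cite{BK}, risk taking arises from strategic consumption and transfers within a family. In our model the fee may be proportional and the manager strictly risk averse; the incentive comes from the retiree's equilibrium withdrawals. The exposure that we find at the floor has the form of the ruin-minimizing strategy of Browne \cite{Bro} and Young \cite{You}, where the spending rate is exogenous.

\subsection{Contributions}
\subsubsection{Existence and Methodology}
Theorem~\ref{thm:main} establishes a Markov perfect equilibrium under Assumptions~\ref{as:u}--\ref{as:cap}. These impose sublinear growth, the discounting condition of \cite{RWWY}, and either a withdrawal cap or further growth conditions. No smallness of the interaction and no homogeneity is required.

We first force the manager to keep an exposure of at least $\eta>0$, and then let $\eta\downarrow0$. The difficulty is the set on which the limiting exposure vanishes, since both HJB equations degenerate there. The key estimate is that $\theta/a$ is the manager's absolute risk aversion, so $1/a$ is locally integrable. We combine this with invariant regions for a time change of the system, and show that the degenerate set is discrete. Each of its points is a one-way barrier, that is, a floor or a ceiling that the contract does not impose. Proposition~\ref{prop:example} shows that a barrier can occur.

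\subsubsection{Risk Taking at the Floor}
Every regular equilibrium, in the sense of Definition~\ref{def:reg}, satisfies
\begin{equation}\label{eq:floorlaw}
a^*(\ux+)=\frac2\theta\bigl(b^*(\ux+)-r\ux\bigr)^+.
\end{equation}
Thus the manager is prudent at the floor exactly when the retiree spends no more than the interest there. Theorem~\ref{thm:gamble} shows that the opposite case is forced when the retiree is impatient, the cap at the floor exceeds the interest, and $\theta$ is small. The exposure near the floor is then at least $c/\theta$, and the retiree would prefer to forbid risky investment. By \eqref{eq:floorlaw}, a cap with $\bar b(\ux)<r\ux$ restores $a^*(\ux+)=0$.

\subsection{Outline}
Section~\ref{sec:form} formulates the game, and Section~\ref{sec:ver} gives the HJB system and a verification theorem. Section~\ref{sec:exist} proves existence with a cap, and Section~\ref{sec:nocap} treats the uncapped case. Section~\ref{sec:gamble} studies risk taking, and Section~\ref{sec:concl} concludes. The more routine proofs are in the Appendix.

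\section{Problem Formulation}\label{sec:form}
Fix $\ux>0$ and $0<b_0\le r\ux$. As in \cite{RWWY}, we distinguish \emph{Case I}, $b_0<r\ux$, from \emph{Case II}, $b_0=r\ux$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A triple $(X,b,a)$ is \emph{admissible} from $x\ge\ux$ if it is progressively measurable on some filtered probability space with a Brownian motion $W$, the process $b+a^2$ is locally integrable, $X(0)=x$, \eqref{eq:X} holds, and $b\le\bar b(X)$.

\begin{definition}
A pair of Borel functions $(b^*,a^*)$ on $[\ux,\infty)$ is a \emph{Markov perfect equilibrium} if the following holds for every $x\ge\ux$. There is an admissible triple with $b=b^*(X)$ and $a=a^*(X)$. Every such triple maximizes $J_1$ among the admissible triples with $a=a^*(X)$, and maximizes $J_2$ among those with $b=b^*(X)$.
\end{definition}

Deviations may therefore depend on the whole history, and a deviating player may use any weak solution of the state equation.

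\begin{assumption}\label{as:u}
$U\in C^2([b_0,\infty))$ with $U'>0>U''$. The functions $B$ and $G$ are locally Lipschitz on $[\ux,\infty)$, $B$ is nondecreasing, and $G$ is strictly increasing. For some $\gamma\in(0,1)$, all three are $O(x^\gamma)$ at infinity. We normalize $U(b_0)=B(\ux)=G(\ux)=0$.
\end{assumption}

\begin{assumption}\label{as:d}
$\min\{\delta_1,\delta_2\}>\rho_\gamma:=r\gamma+\dfrac{\gamma\theta^2}{2(1-\gamma)}$.
\end{assumption}

\begin{assumption}\label{as:cap}
One of the following holds.
\begin{enumerate}
\item[(a)] The cap $\bar b$ is nondecreasing and locally Lipschitz, $b_0<\bar b(x)\le Cx$, and $\bar b(\ux)\ne r\ux$.
\item[(b)] $\bar b\equiv\infty$. With $\Psi:=U+B$, we have $xU'(x)/\Psi(x)\to0$ as $x\to\infty$. Moreover, $G(\lambda x)\le C\lambda^\gamma G(x)$ for $\lambda\ge1$ and $x\ge2\ux$.
\end{enumerate}
\end{assumption}

The cap in (a) may be arbitrarily generous. The condition on $U$ in (b) holds if $U$ is logarithmic or bounded above, hence for every constant relative risk aversion of at least one. The condition on $G$ holds for bounded functions, the logarithm, and powers with exponent at most $\gamma$.

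Write $\cL^{b,a}f:=(rx-b+\theta a)f'+\frac12a^2f''$ and $\varphi(x):=(x-b_0/r)^\gamma$.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:u} and~\ref{as:d} the following hold, uniformly over all caps and all market prices of risk in $(0,\theta]$.
\begin{enumerate}
\item[(i)] There is $C_0$ such that $U(b)+B+G+C_0(\cL^{b,a}\varphi-\delta_i\varphi)\le0$ for all $b\ge b_0$, $a\in\mathbb R$ and $i=1,2$, wherever $\varphi>0$.
\item[(ii)] For every admissible triple from $x$, we have $0\le J_i\le C_0\varphi(x)$, and $e^{-\rho_{\gamma'}t}X(t)^{\gamma'}$ is a supermartingale for each $\gamma'\in(0,1)$. In Case II the floor is absorbing, with $b=b_0$.
\item[(iii)] For each $x$, we have $\sup\delta_1J_1<U(\infty)+B(\infty)$ and $\sup\delta_2J_2<G(\infty)$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

\section{Dynamic Programming Method and Verification Theorem}\label{sec:ver}
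Define
\[
H(x,\pi):=\max_{b_0\le b\le\bar b(x)}\{U(b)+(rx-b)\pi\},
\]
and let $I(x,\pi)$ be the maximizer; we take $\pi>0$ if $\bar b\equiv\infty$. The function $I$ is locally Lipschitz and nonincreasing in $\pi$, and $H_\pi=rx-I$. The HJB system for the retiree's value $v$ and the manager's value $m$ is
\begin{equation}\label{eq:HJB}
\begin{aligned}
\delta_1v&=B+H(x,v')+\theta av'+\tfrac12a^2v'',& b&=I(x,v'),\\
\delta_2m&=G+(rx-b)m'+\max_{\tilde a\in\mathbb R}\{\theta\tilde am'+\tfrac12\tilde a^2m''\},\qquad& a&=-\theta m'/m''.
\end{aligned}
\end{equation}
Throughout we use the notation
\begin{equation}\label{eq:not}
\begin{gathered}
p:=v',\qquad q:=m',\qquad s:=rx-b,\qquad K:=\frac{\delta_2m-G}{q},\qquad\Sigma:=K-s,\\
\cE(x,\pi):=\delta_1v(x)-B(x)-H(x,\pi),\qquad E(x):=\cE(x,p(x)).
\end{gathered}
\end{equation}
Here $s$ is net saving, while $E$ and $q\Sigma$ are the gains of the two players from risky investment. When $q>0>q'$, the system \eqref{eq:HJB} is equivalent to
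\begin{equation}\label{eq:first}
a=\frac{2\Sigma}{\theta}>0,\qquad\frac12a^2p'=E-2\Sigma p,\qquad q'=-\frac{\theta q}{a}.
\end{equation}

\begin{definition}\label{def:reg}
A pair $(v,m)$ of continuous functions on $[\ux,\infty)$ is a \emph{regular solution} if the following hold.
\begin{enumerate}
\item[(i)] $0\le v,m\le C\varphi$, $v$ is nondecreasing, and $m$ is concave and strictly increasing.
\item[(ii)] There is a set $\cZ\subset(\ux,\infty)$ with no accumulation point in $(\ux,\infty)$, nor at $\ux$ in Case I. On $(\ux,\infty)\setminus\cZ$ both functions are $C^2$, $m''<0$, and \eqref{eq:HJB} holds.
\item[(iii)] At each $z\in\cZ$, $p$ has finite one-sided limits and $a(z\pm)=0$. Moreover, $z$ is either
\begin{align*}
&\text{an \emph{upward barrier}:}&&s(z\pm)>0,\quad E(z-)\ge0=E(z+),\quad\textstyle\int_z^{z+\epsilon}a^{-2}\md x=\infty,\ \text{ or}\\
&\text{a \emph{downward barrier}:}&&s(z\pm)<0,\quad E(z-)=0\ge E(z+),\quad\textstyle\int_{z-\epsilon}^{z}a^{-2}\md x=\infty,
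\end{align*}
where the integrals diverge for all small $\epsilon>0$.
\item[(iv)] The limit $b(\ux+)$ exists and is finite; put $b^\flat:=\min\{b(\ux+),r\ux\}$. In Case I, $p$ and $q$ have finite limits at $\ux$, and
\begin{equation}\label{eq:floor}
\delta_1v(\ux)=U(b^\flat)+(r\ux-b^\flat)p(\ux+),\qquad\delta_2m(\ux)=(r\ux-b^\flat)q(\ux+).
\end{equation}
\end{enumerate}
\end{definition}

Since $\cE_\pi=-(rx-I)$, the function $p$ can only jump up at an upward barrier, and can only jump down at a downward barrier. In both cases withdrawals are weakly lower once the barrier has been crossed. This is why the manager does not cross back.

The strategies $(b^*,a^*)$ of a regular solution are given by \eqref{eq:HJB} outside $\cZ\cup\{\ux\}$, and $a^*:=0$ on $\cZ\cup\{\ux\}$. We put $b^*(\ux):=b^\flat$, $b^*(z):=b(z+)$ at an upward barrier, and $b^*(z):=b(z-)$ at a downward barrier.

\begin{theorem}[Verification]\label{thm:ver}
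Under Assumptions~\ref{as:u}--\ref{as:cap}, the strategies of a regular solution form a Markov perfect equilibrium, with payoffs $v$ and $m$, and satisfy \eqref{eq:floorlaw}. In equilibrium, wealth never falls below an upward barrier that it has reached, and never rises above a downward barrier that it has reached. The floor is absorbing if and only if $b^*(\ux+)\ge r\ux$.
\end{theorem}
We call such an equilibrium \emph{regular}. The proof is in Appendix~\ref{app:ver}.

\section{Existence and Properties of the Solution to the HJB System}\label{sec:exist}

\subsection{The Main Result}
\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:u}--\ref{as:cap}, in both Case I and Case II, the system \eqref{eq:HJB} has a regular solution. In particular, the game has a Markov perfect equilibrium.
\end{theorem}
This section proves the theorem under Assumption~\ref{as:cap}(a).

\subsection{The Regularized System}
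For small $\eta>0$, put $L:=\ux+1/\eta$ and restrict the exposure above the floor to $[\eta,N]$. With the notation \eqref{eq:not}, this leads to the following problem on $[\ux,L]$:
\begin{gather}
\delta_1v=U(b)+B+\cL^{b,a}v,\quad\delta_2m=G+\cL^{b,a}m,\quad\eqref{eq:floor}\text{ holds},\quad p(L)=q(L)=\eta,\label{eq:lin}\\
b=I(x,p),\qquad a=\min\{N,\max\{\eta,2\Sigma/\theta\}\}.\label{eq:fb}
\end{gather}

\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{as:u}, \ref{as:d} and~\ref{as:cap}(a), for each small $\eta$ there is $N\ge1/\eta$ such that \eqref{eq:lin}--\eqref{eq:fb} has a $C^2$ solution with $p,q>0$ and $0\le v,m\le C_0\varphi$. Along some sequence $\eta_n\downarrow0$,
\begin{equation}\label{eq:bounds}
1/q_n\text{ and }b_n\text{ are bounded on each bounded set, uniformly for large }n.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:reg}. The rest of this section uses only these conclusions.

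\subsection{Passage to the Limit}
We work on an arbitrary bounded interval, with $n$ large. By \eqref{eq:bounds}, $K_n$ and $\Sigma_n$ are bounded. Hence the bound $N$ is inactive, and
\[
\alpha_n:=\theta a_n/2=\max\{\theta\eta_n/2,\Sigma_n\}.
\]
Write $\dot f:=\frac12a^2f'$. This is the derivative with respect to $\tau:=\int2a^{-2}\md x$. Dropping the index $n$, we have almost everywhere
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot p&=E-2\alpha p,&\qquad\dot\Sigma&=(2\alpha-\Sigma)K-T\dot p+O(\alpha^2),\\
\dot q&=-(2\alpha-\Sigma)q,&\dot E&=-s\dot p+O\bigl((1+p)\alpha^2\bigr).
\end{aligned}
\end{equation}
The left column restates \eqref{eq:lin}. The right column follows from $K'=\delta_2-G'/q-Kq'/q$, from $H_\pi=s$, and from $s'=Tp'+O(1)$. Here $T$ is measurable and $0\le T\le C$, because $I$ is Lipschitz and nonincreasing in $\pi$. We may take $T=-1/U''(b)$ where $b_0<b<\bar b$, and $T=0$ where $p>U'(b_0)$ or $p<U'(\bar b)$. All constants are uniform in $n$ and up to $\ux$.

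\begin{lemma}\label{lem:lim}
Along a subsequence, $a_n\to a$ locally uniformly on $[\ux,\infty)$, and $(v_n,m_n)\to(v,m)$ locally uniformly on $(\ux,\infty)$. Let $\cZ:=\{x>\ux:a(x)=0\}$.
\begin{enumerate}
\item[(i)] The $p_n$ are locally uniformly bounded on $(\ux,\infty)$, and on $[\ux,\infty)$ in Case I. Extended to $\ux$ by continuity, $(v,m)$ satisfies Definition~\ref{def:reg}(i).
\item[(ii)] The function $1/a$ is locally integrable on $(\ux,\infty)$. In particular, $\cZ$ is a null set.
\item[(iii)] On $(\ux,\infty)\setminus\cZ$ the convergence holds in $C^2_{\rm loc}$. There the limit satisfies \eqref{eq:first}, and \eqref{eq:dyn} with $\alpha=\Sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Where $T\ne0$, both $p_n$ and $E_n$ are bounded. Hence \eqref{eq:dyn} gives $|\Sigma_n'|\le C_\epsilon$ on $\{\Sigma_n\ge\epsilon\}$, so $\max\{\Sigma_n,\epsilon\}$ is uniformly Lipschitz. For large $n$ this function is within $\epsilon$ of $\alpha_n$. The Arzel\`a--Ascoli theorem gives the convergence of $a_n$.

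Let $x_1\ge\ux$ with $rx_1>b_0$. Since $H(x,\pi)\ge(rx-b_0)\pi$, there is $P$ such that $p_n'<0$ wherever $x\ge x_1$ and $p_n\ge P$. Thus
\[
p_n(x)\le\max\Bigl\{P,\min_{[x_1,x]}p_n\Bigr\},
\]
and the minimum is at most $v_n(x)/(x-x_1)$. In Case I we can take $x_1=\ux$. The first expression in \eqref{eq:floor} is the maximum of $U(b)+(r\ux-b)p$ over the admissible $b\le r\ux$, so $(r\ux-b_0)p_n(\ux)\le\delta_1v_n(\ux)$.

Since $\Sigma_n\le\alpha_n$, we have $-q_n'/q_n\ge\theta/a_n$. So the $m_n$ are concave, and with \eqref{eq:bounds} this proves (i). It also gives
\[
\theta\int_{x_1}^{x_2}\frac{\md x}{a_n}\le\log\frac{q_n(x_1)}{q_n(x_2)}\le C\qquad\text{for }\ux<x_1<x_2,
\]
and Fatou's lemma proves (ii). Away from $\cZ$ the equations are uniformly nondegenerate, which proves (iii).
\end{proof}

\subsection{Structure of the Degenerate Set}
At this stage $\cZ$ might still be a Cantor set. Below, a \emph{component} is a component of $(\ux,\infty)\setminus\cZ$, and one-sided limits are taken along the complement of $\cZ$. We shall often use this consequence of Lemma~\ref{lem:lim}(ii):
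\begin{equation}\label{eq:nolin}
\text{no bound }\Sigma(x)\le C|x-z|\text{ holds on a one-sided neighborhood of a point }z>\ux.
\end{equation}

\begin{lemma}\label{lem:notrap}
If $z\in\cZ$, then $\delta_2m(z)\ne G(z)$. Thus the limits $s(z\pm)=K(z\pm)$ are nonzero and have the same sign.
\end{lemma}
\begin{proof}
Suppose that $\delta_2m(z)=G(z)$, and put $y:=x-z$. Then $|K|\le C|y|$, and $s=K-\Sigma\to0$ as $y\to0$. If $\bar b(z)\le rz$, then $s\ge-C|y|$. Hence $\Sigma\le C|y|$, contrary to \eqref{eq:nolin}.

So $b_0<rz<\bar b(z)$. Near $z$ the withdrawal is then interior, and $T,p\ge c$. Also $H(x,p)=U(b)+sU'(b)=U(rx)+O(s^2)$. With $h:=\delta_1v(z)-B(z)-U(rz)$, we obtain
\[
E=h+O(|y|+\Sigma^2),\qquad\dot\Sigma=T(2\Sigma p-E)+O\bigl(\Sigma(|y|+\Sigma)\bigr).
\]
If $h>0$, then $\dot\Sigma<0$ near $z$. But some component has its left endpoint at $z$ or just to the right of $z$, and on it $\Sigma$ starts from zero and is positive. This is impossible.

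If $h\le0$, there is $\Lambda$ such that $\dot\Sigma>0$ wherever $\Sigma>\Lambda|y|$ and $|y|$ is small. If $\Sigma>\Lambda|y|$ held at one small $y<0$, it would persist up to $z$ with $\Sigma$ increasing, although $a(z)=0$. Hence $\Sigma\le\Lambda|y|$ to the left of $z$, contrary to \eqref{eq:nolin}.
\end{proof}

The limit $K(\ux+)=\delta_2m(\ux)/q(\ux+)\ge0$ exists, where $q(\ux+)=\infty$ is allowed. Let $\cZ_+:=\cZ\cup\{\ux\}$ if we are in Case I with $a(\ux)=0$ and $K(\ux+)>0$. Otherwise let $\cZ_+:=\cZ$. Statements about $\ux$ refer to its right side only.

\begin{lemma}\label{lem:ends}
Let $z\in\cZ_+$.
\begin{enumerate}
\item[(i)] Let $\cE(z,\pi)\ne0$. In some neighborhood of $z$, and for all large $n$, $p_n$ can cross the level $\pi$ only upward if $\cE(z,\pi)>0$, and only downward if $\cE(z,\pi)<0$.
\item[(ii)] The limits $p(z\pm)$ exist.
\item[(iii)] If $z$ is the left endpoint of a component, then $E(z+)\le0$. If it is the right endpoint, then $E(z-)\ge0$. In each case, equality holds if and only if $a^{-2}$ is not integrable on that side of $z$.
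\end{enumerate}
\end{lemma}
\begin{proof}
(i) At a point near $z$ where $p_n=\pi$, the number $\dot p_n=E_n-2\alpha_n\pi$ is close to $\cE(z,\pi)$.

(ii) Suppose that $p$ has two limit points $\pi_1<\pi_2$ on one side. Then $rz-I(z,\cdot)$ equals the nonzero limit of $K$ on all of $[\pi_1,\pi_2]$. So $\cE(z,\cdot)$ is strictly monotone there, and is nonzero at some $\pi\in(\pi_1,\pi_2)$. For large $n$, $p_n$ crosses $\pi$ in both directions near $z$, contrary to (i).

(iii) If $a^{-2}$ is not integrable, then $z$ corresponds to $\tau=\pm\infty$. Since $p$ is bounded and $\dot p$ converges to $E(z\pm)$, this limit is zero.

Otherwise $z$ corresponds to a finite $\tau$. At a left endpoint put $Y:=\Sigma+E^-$. Since $T\ge0$, \eqref{eq:dyn} gives $\dot Y\le CY$. If $E(z+)\ge0$, then $Y$ starts from zero, and Gr\"onwall's inequality contradicts $\Sigma>0$. Hence $E(z+)<0$. At a right endpoint, $Y:=\Sigma+E^+$ satisfies $\dot Y\ge-CY$, and in the same way $E(z-)>0$.
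\end{proof}

\begin{proposition}\label{prop:iso}
No point of $\cZ_+$ is an accumulation point of $\cZ$. Every point of $\cZ$ is an upward or a downward barrier.
\end{proposition}
\begin{proof}
Suppose that $\cZ$ accumulates at $z\in\cZ_+$ from one side. On that side there are components $(x_1,x_2)$, arbitrarily close to $z$, with both endpoints in $\cZ$. On such a component $\Sigma$ is uniformly small and vanishes at both ends. The functions $K$ and $s=K-\Sigma$ have the same sign there and are bounded away from zero.

If $p$ tends to zero on that side, then $T=0$, and $\dot\Sigma=K\Sigma+O(\Sigma^2)$ has a constant sign. This is impossible, so we may assume $p\ge c$. The function $D:=\dot p=E-2\Sigma p$ satisfies
\begin{equation}\label{eq:D}
\dot\Sigma=K\Sigma-TD+O(\Sigma^2),\quad\dot E=-sD+O(\Sigma^2),\quad\dot D=-2pK\Sigma+O(|D|+\Sigma^2).
\end{equation}
Recall also that $\dot x=2\Sigma^2/\theta^2$.

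\smallskip\noindent\emph{The case $K>0$.} By \eqref{eq:D}, $D$ is strictly decreasing near each of its zeros. So once $D\le0$, this persists to the right. Suppose that $D>0$ on an initial segment of $(x_1,x_2)$. There $E'\le C$, and $E(x_1+)\le0$ gives $2p\Sigma<E\le C(x-x_1)$, contrary to \eqref{eq:nolin}. Hence $D\le0$ throughout. Then $\dot\Sigma>0$ throughout, although $\Sigma(x_2-)=0$.

\smallskip\noindent\emph{The case $K<0$.} Now the inequality $D\ge0$ persists to the right, and it implies $\dot\Sigma<0$. Since $\Sigma(x_1+)=0$, we must have $D<0$ on an initial segment. There again $E\le C(x-x_1)$. By \eqref{eq:nolin}, the function $F:=E-\frac12p\Sigma$ is negative at points arbitrarily close to $x_1$. Substituting $D=F-\frac32p\Sigma$ in \eqref{eq:D}, we find
\[
\dot F=pK\Sigma-\tfrac34p^2T\Sigma+O(|F|+\Sigma^2).
\]
So $F$ is strictly decreasing near each of its zeros, and $F\le0$ throughout. Therefore $D\le-\frac32p\Sigma$, and $\dot E\le\frac32sp\Sigma+O(\Sigma^2)<0$. This gives $E(x_2-)<E(x_1+)\le0$, contrary to Lemma~\ref{lem:ends}(iii). The first assertion is proved.

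\smallskip
Now let $z\in\cZ$. It is isolated, so $E(z-)\ge0\ge E(z+)$. Suppose that $s(z\pm)>0$. Then $\cE(z,\cdot)$ is strictly decreasing between $p(z-)$ and $p(z+)$. If $E(z+)<0$, then $p(z-)<p(z+)$, and a level $\pi$ just below $p(z+)$ has $\cE(z,\pi)<0$. For large $n$, $p_n$ crosses this level upward near $z$, contrary to Lemma~\ref{lem:ends}(i). Hence $E(z+)=0$.

If $s(z\pm)<0$ and $E(z-)>0$, then $p(z-)>p(z+)$. A level just below $p(z-)$ has $\cE>0$ and is crossed downward, which is again impossible. Hence $E(z-)=0$. In both cases Lemma~\ref{lem:ends}(iii) gives the divergence of the integral.
\end{proof}

\subsection{Behavior at the Floor}
\begin{proposition}\label{prop:floor}
Definition~\ref{def:reg}(iv) holds. In Case I, $\cZ$ does not accumulate at $\ux$.
\end{proposition}
\begin{proof}
In Case II we have $m(\ux)=0$, so $K\to0$ and $b=rx+\Sigma-K$ converges at $\ux$. Consider Case I. The conditions \eqref{eq:floor} for the regularized system give, at $\ux$,
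\begin{equation}\label{eq:init}
K_n=s_n^+,\qquad\Sigma_n=s_n^-,\qquad-Cs_n^-\le E_n\le0.
\end{equation}

\noindent\emph{Step 1: $a(\ux)>0$.} Then $p_n$ and $\log q_n$ are uniformly Lipschitz near $\ux$, so \eqref{eq:floor} passes to the limit.

\smallskip\noindent\emph{Step 2: $a(\ux)=0$ and $K(\ux+)>0$.} Then $q(\ux+)<\infty$ and $s(\ux+)=K(\ux+)>0$, which gives the second identity in \eqref{eq:floor}. By Proposition~\ref{prop:iso} and Lemma~\ref{lem:ends}, $\cZ$ stays away from $\ux$, the limit $p(\ux+)$ exists, and $E(\ux+)\le0$.

Suppose that $E(\ux+)<0$. For $\pi$ just below $p(\ux+)$ we have $\cE(\ux,\cdot)\le\cE(\ux,\pi)<0$ on $[\pi,\infty)$. By \eqref{eq:init}, $E_n(\ux)\to0$, so $p_n(\ux)<\pi$ for large $n$. Then $p_n$ crosses $\pi$ upward near $\ux$, contrary to Lemma~\ref{lem:ends}(i). Hence $E(\ux+)=0$, which is the first identity in \eqref{eq:floor}.

\smallskip\noindent\emph{Step 3: $a(\ux)=0$ and $K(\ux+)=0$.} Then $b(\ux+)=r\ux$. Hence $\bar b(\ux)>r\ux$, and $p(\ux+)=p_0:=U'(r\ux)$. Let $\ux+\epsilon\notin\cZ$. Since $m_n\ge0$ is increasing and concave,
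\[
|K_n|\le|K_n(\ux+\epsilon)|+C\epsilon\quad\text{on }[\ux,\ux+\epsilon].
\]
So for any $\zeta>0$ we can choose $\epsilon\le\zeta$ such that $|K_n|,\alpha_n\le\zeta$ on this interval for large $n$. In particular $s_n^+(\ux)\to0$, and therefore $\delta_1v(\ux)=U(r\ux)$.

Fix a small $\zeta$ and drop the index $n$. We claim that $\Sigma\ge0$ and $F:=p_0\Sigma-E\ge0$ on $[\ux,\ux+\epsilon]$. By \eqref{eq:init}, both hold at $\ux$. At any point where both hold, $|s|\le2\zeta$. So the withdrawal is interior, $T\ge c$, and $p\ge\frac34p_0$. Hence $\dot p\le p_0\alpha-\frac32p_0\alpha=-\frac12p_0\alpha$, and \eqref{eq:dyn} gives
\[
\dot\Sigma\ge(c-C\zeta)|\dot p|,\qquad\dot F\ge(p_0c-C\zeta)|\dot p|.
\]
By continuity, both functions are strictly increasing near such a point. This proves the claim.

It follows that $\Sigma'\ge c/\alpha$ and that $\alpha$ is nondecreasing on $[\ux,\ux+\epsilon]$. Thus $\alpha(x)\ge\Sigma(x)\ge c(x-\ux)/\alpha(x)$. In the limit, $a(x)\ge c\sqrt{x-\ux}$ near $\ux$. So $\cZ$ stays away from $\ux$, and $q(\ux+)<\infty$ by \eqref{eq:first}. Now $K(\ux+)=0$ gives $m(\ux)=0$, and \eqref{eq:floor} holds.
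\end{proof}

Lemmas~\ref{lem:reg} and~\ref{lem:lim}, with Propositions~\ref{prop:iso} and~\ref{prop:floor}, show that $(v,m)$ is a regular solution. This proves Theorem~\ref{thm:main} under Assumption~\ref{as:cap}(a).

\section{The Uncapped Case}\label{sec:nocap}
Without a cap we must exclude a run on the account, in which the retiree withdraws ever faster because the manager gambles, and the manager gambles ever more because she withdraws. We use the caps $kx$ with $k\ge k_0:=1+r$.

\begin{proposition}\label{prop:apriori}
Let Assumptions~\ref{as:u}--\ref{as:cap} hold.
\begin{enumerate}
\item[(i)] On each bounded set, $q$ is bounded away from zero, uniformly over all regular solutions and all market prices of risk in $(0,\theta]$. Under Assumption~\ref{as:cap}(b), the bound also holds uniformly for the games with caps $kx$, $k\ge k_0$.
\item[(ii)] Under Assumption~\ref{as:cap}(b), and for fixed $\theta$, $b$ is bounded on each bounded set, uniformly over the regular solutions of these capped games.
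\end{enumerate}
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:ver}, Lemma~\ref{lem:basic} applies to $v$ and $m$. Since $\Sigma>0$, we have
\begin{equation}\label{eq:bK}
b\ge-K=(G-\delta_2m)/q.
\end{equation}

\noindent\emph{Part (i).} Under (a), \eqref{eq:bK} and concavity give $G(x)\le\delta_2m(x_1)+(\delta_2x+\bar b(x))\,q(x_1+)$ for $x>x_1$. Taking $x$ large, Lemma~\ref{lem:basic}(iii) gives the bound.

Under (b), suppose that $q_n(x_1+)\to0$ along a sequence of regular solutions. Then $m_n-m_n(x_1)\to0$ locally uniformly on $[x_1,\infty)$. By \eqref{eq:bK} and Lemma~\ref{lem:basic}(iii), $b_n\to\infty$ locally uniformly on some half-line, and so $p_n\le U'(b_n)\to0$ there. Using Lemma~\ref{lem:basic}(iii) again, we find $\zeta>0$ such that, for every large $x_2$ and all sufficiently large $n$,
\[
\delta_1v_n(x_2)\le(1-2\zeta)\Psi(x_2),\qquad\delta_2m_n(x_2)\le(1-2\zeta)G(x_2).
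\]
Put $\nu:=(1-\gamma)/2$, and fix $\epsilon\le\zeta/2$ with $\theta\sqrt{\epsilon/\zeta}\le\nu\log2$. Let $(x_2,\ell_n)$ be the largest interval on which, outside $\cZ$,
\begin{equation}\label{eq:zone}
xp_n<\epsilon\Psi\quad\text{and}\quad\delta_1v_n<(1-\zeta)\Psi.
\end{equation}
Then $\ell_n\to\infty$. We now drop the index $n$. The constants below depend neither on $n$ nor on $x_2$.

Since $H(x,p)\ge U(x)-xp$, we have $E\le-\zeta\Psi/2$ on $(x_2,\ell)$. So there is no barrier in $(x_2,\ell]$. If $\ell<\infty$, one of the inequalities \eqref{eq:zone} is therefore an equality at $\ell$. By \eqref{eq:first}, $p$ decreases on $(x_2,\ell)$ and $a^{-2}\le-p'/(\zeta\Psi)$. The Cauchy--Schwarz inequality gives
\[
\int_x^{\min\{2x,\ell\}}\frac{\md x'}{a(x')}\le\Bigl(\frac{xp(x)}{\zeta\Psi(x)}\Bigr)^{1/2}\le\sqrt{\epsilon/\zeta}.
\]
Hence $q(x)\le2(x'/x)^\nu q(x')$ for $x_2<x\le x'<\ell$.

The condition on $G$ and Lemma~\ref{lem:basic}(ii) give $m\le CG$ on $[2\ux,\infty)$. By concavity, $x'q(x')\le2m(x')\le C(x'/x)^\gamma G(x)$. Thus $xq(x)\le CG(x)(x/x')^\nu$. Since $q>0$, this forces $\ell<\infty$, and
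\[
xq(x)\le CG(x)(x/\ell)^\nu,\qquad m(x)\le m(x_2)+CG(x)(x/\ell)^\nu.
\]
By \eqref{eq:bK}, there is a constant $\Lambda>1$ such that
\[
b(x)\ge\beta(x):=x^{1-\nu}(\ell/\Lambda)^\nu\in[x,\ell]\qquad\text{for }x_2<x\le\ell/\Lambda.
\]
Let $\epsilon':=\sup_{x\ge x_2}xU'(x)/\Psi(x)$. On this range $p\le U'(\beta)\le\epsilon'\Psi(\ell)/\beta$. Since $p$ also decreases on $[\ell/\Lambda,\ell]$,
\[
\ell p(\ell)\le\Lambda\epsilon'\Psi(\ell),\qquad v(\ell)-v(x_2)\le(\nu^{-1}+\Lambda)\epsilon'\Psi(\ell).
\]
For large $x_2$ the number $\epsilon'$ is so small that both inequalities \eqref{eq:zone} are strict at $\ell$. This is a contradiction.

\smallskip\noindent\emph{Part (ii).} Suppose that $b_n(x_n)\to\infty$ with $x_n$ bounded. Then the caps tend to infinity and $p_n(x_n)\to0$. Fix a large $x_3$. By (i), $K_n$ is bounded on $[\ux,x_3]$. So there is $\hat p>0$ such that, for large $n$, $p_n\le\hat p$ implies $\Sigma_n\ge1$ and $0<-s_n\le C\Sigma_n$ on that interval. No barrier is met while $p_n\le\hat p$. Since $B$ and $H(\cdot,p)$ are nondecreasing, we then have
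\[
p_n'\le CE_n^+,\qquad E_n'\le\delta_1p_n-s_np_n'\le\delta_1p_n+CE_n^+.
\]

Suppose that $E_n^+(x_n)\to0$ along a subsequence. Gr\"onwall's inequality gives $p_n\to0$, and hence $a_n\to\infty$, uniformly on $[x_n,x_3]$. Then $q_n/q_n(x_n)\to1$ there. By (i), $q_n(x_n)\ge c$ with $c$ independent of $x_3$. This contradicts $m_n\le C_0\varphi$ when $x_3$ is large.

Otherwise $E_n(x_n)\ge c>0$. Since $H(x,p)\ge U(b)-bp$ for each fixed $b$ and large $n$, we get $U(\infty)<\infty$ and
\begin{equation}\label{eq:sat}
\delta_1v_n-B\ge U(\infty)+c-o(1)
\end{equation}
at $x_n$. In particular $bU'(b)\to0$ as $b\to\infty$. Move to the left from $x_n$. As long as $p_n\le p_n(x_n)$, \eqref{eq:sat} remains valid, $H\le U(\infty)+o(1)$, and $\Sigma_np_n=o(1)$. Hence $p_n'>0$ there, and the inequality $p_n\le p_n(x_n)$ persists down to $\ux$. But then $b_n(\ux+)>r\ux$, so $\delta_1v_n(\ux)=U(r\ux)$. This contradicts \eqref{eq:sat}.
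\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under Assumption~\ref{as:cap}(b)]
For each integer $k\ge k_0$, Section~\ref{sec:exist} gives a regular solution $(v^k,m^k)$ with cap $kx$, as a limit of regularized solutions. By Proposition~\ref{prop:apriori} and \eqref{eq:first}, $1/q^k$ and $a^k$ are locally bounded, uniformly in $k$. By Lemma~\ref{lem:lim} and concavity, we can choose a regularized solution with $\eta\le1/k$ such that, on $[\ux,\ux+k]$,
\[
a\le a^k+1<N,\qquad q(x)\ge\tfrac12q^k((x+1)-).
\]
It satisfies $b\le rx+\theta a/2+|K|$ there. So the resulting diagonal sequence satisfies \eqref{eq:bounds}, and on each bounded set its caps are eventually inactive. Lemma~\ref{lem:lim} and Propositions~\ref{prop:iso} and~\ref{prop:floor} therefore apply to it with $\bar b\equiv\infty$.
\end{proof}

\section{Risk Taking in Equilibrium}\label{sec:gamble}
Let $V_0(x)$ be the retiree's value when risky investment is forbidden, that is, the supremum of $J_1$ over the admissible triples with $a\equiv0$. It does not depend on $\theta$.

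\begin{theorem}\label{thm:gamble}
Let Assumptions~\ref{as:u}--\ref{as:cap} hold for some market price of risk $\bar\theta$, and let $\bar b(\ux)>r\ux$. Suppose that the retiree is impatient, in the sense that
\begin{equation}\label{eq:imp}
(\delta_1-r)\,U'(r\ux)>\operatorname*{ess\,sup}B'.
\end{equation}
Then there are $\theta_0\in(0,\bar\theta]$, $c>0$ and $y_0>0$ such that, for all $\theta\in(0,\theta_0]$, every regular equilibrium has an absorbing floor and satisfies
\[
a^*(x)\ge\frac c\theta\quad\text{and}\quad v(x)\le V_0(x)-c\,(x-\ux)\qquad\text{for }\ux<x\le\ux+y_0.
\]
\end{theorem}
\begin{proof}
Write $y:=x-\ux$ and $p_0:=U'(r\ux)$. No constant below depends on $\theta\le\bar\theta$ or on the equilibrium. Since $\bar b(\ux)>r\ux$, the floor condition gives $\delta_1v(\ux)\ge U(r\ux)$. Proposition~\ref{prop:apriori}(i) gives $K\ge-G/q\ge-Cy$ for $y\le1$.

\smallskip\noindent\emph{Step 1: choice of constants.} There are $c_1,C_1,g>0$ such that, for all small $\epsilon>0$,
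\begin{align*}
I(x,\pi)&\ge r\ux+2c_1\epsilon&&\text{for }\pi\le p_0-\epsilon/2,\\
H(x,\pi)&\le U(r\ux)+rp_0y+C_1\epsilon^2&&\text{for }\pi\in\mathcal B:=[p_0-2\epsilon,p_0-\epsilon],
\end{align*}
and, by \eqref{eq:imp}, $\delta_1(p_0-2\epsilon)-rp_0-B'\ge g$. Put $y_1:=2C_1\epsilon^2/g$. Since $\Sigma=K+b-rx$, we can fix $\epsilon<p_0/4$ so small that
\begin{equation}\label{eq:near}
\Sigma\ge c_1\epsilon\qquad\text{whenever }y\le y_1\text{ and }p\le p_0-\epsilon/2.
\end{equation}
At a barrier with $y\le y_1$, both limits of $p$ therefore exceed $p_0-\epsilon/2$.

\smallskip\noindent\emph{Step 2: $b^*(\ux+)\ge(U')^{-1}(p_0-\epsilon)$ for small $\theta$.} Suppose not. Then $p>p_0-\epsilon$ near $\ux$. Let $y^*$ be the infimum of the $y$ at which $p\le p_0-2\epsilon$. For $y\le y^*$ we have $p_0y/2\le v\le C_0\varphi$, so $y^*\le C$. Moreover,
\begin{equation}\label{eq:Elow}
\cE(x,\pi)\ge gy-C_1\epsilon^2\qquad\text{for }y\le y^*\text{ and }\pi\in\mathcal B.
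\end{equation}
At a downward barrier $z$ we have $\cE(z,\pi)\le0$ for all $\pi\le p(z-)$. So \eqref{eq:Elow} excludes downward barriers with $y_1\le y\le y^*$. Together with Step 1, this shows that $p$ must descend through $\mathcal B$ without a downward jump.

By \eqref{eq:first},
\begin{equation}\label{eq:slow}
p'=\theta^2\,\frac{E-2\Sigma p}{2\Sigma^2}.
\end{equation}
Let $p\in\mathcal B$ and $y\le y^*$. If $y\le y_1$, then \eqref{eq:near} and \eqref{eq:Elow} give $p'\ge-C\theta^2$. If $y\ge y_1$, then $E\ge C_1\epsilon^2$, and minimizing \eqref{eq:slow} over $\Sigma$ gives $p'\ge-\theta^2p^2/(2E)\ge-C\theta^2$. Hence $\epsilon\le C\theta^2y^*$, which is false for small $\theta$.

\smallskip\noindent\emph{Step 3: conclusion.} By Step 2, the floor is absorbing, $\delta_1v(\ux)=U(r\ux)$, and $\limsup_{y\downarrow0}p\le p_0-\epsilon$. As long as $y\le y_1$ and $p\le p_0-\epsilon/2$, no barrier is met. There \eqref{eq:near}, \eqref{eq:slow} and $E\le\delta_1v$ give $p'\le C\theta^2$. So for small $\theta$ we have $p\le p_0-\epsilon/2$ for all $y\in(0,y_1]$. On this range,
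\[
a^*\ge\frac{2c_1\epsilon}{\theta},\qquad v(x)\le\frac{U(r\ux)}{\delta_1}+\Bigl(p_0-\frac\epsilon2\Bigr)y.
\]
With $a\equiv0$ and $y$ small, the retiree can withdraw $r\ux+\sqrt y$ until time $\sqrt y$, and $r\ux$ afterwards. Hence $V_0(x)\ge U(r\ux)/\delta_1+p_0y-o(y)$. The result follows for small $y_0$ and $c$.
\end{proof}

\begin{remark}
The mechanism is simple. An impatient retiree spends a small surplus over the floor quickly, so it earns the manager almost no fees. The manager prefers a small chance of a large surplus, which would last. The gamble lowers the retiree's marginal value of wealth, and she spends faster still. The theorem places no bound on the manager's risk aversion.

In the joint problem of \cite{RWWY}, by contrast, the exposure tends to zero at the floor for every $\theta$. Without guarantees, a manager with utility $x^\gamma$ who faces proportional withdrawals chooses Merton's exposure $\theta x/(1-\gamma)$, which vanishes with $\theta$.
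\end{remark}

\begin{remark}
For concave $B$, condition \eqref{eq:imp} reads $(\delta_1-r)U'(r\ux)>B'(\ux+)$. It holds in the baseline calibration of \cite{RWWY}, where it becomes $0.033\times0.049^{-0.8}>0.042$. With the excess return of $2.7\%$ used there, \eqref{eq:floorlaw} says that each percentage point of withdrawal above the interest puts about $74\%$ of the account in the risky asset just above the floor. We have not computed $\theta_0$, and we do not claim that it exceeds the value $0.135$ of that calibration.
\end{remark}

The last result shows that barriers do occur.

\begin{proposition}\label{prop:example}
There are data satisfying Assumptions~\ref{as:u}, \ref{as:d} and~\ref{as:cap}(a), with $\delta_1=\delta_2$ and a power utility $U$, for which a regular equilibrium has an upward barrier. At this barrier the withdrawal rate jumps down.
\end{proposition}
The proof is in Appendix~\ref{app:ex}. In the example, $B$ and $G$ have a kink at the barrier.

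\section{Conclusion}\label{sec:concl}
Under Assumptions~\ref{as:u}--\ref{as:cap}, a guaranteed retirement account has a Markov perfect equilibrium when its two controls belong to parties with different interests. The equilibrium is classical outside a discrete set of one-way barriers. A wealth floor alone does not make a self-interested manager prudent. Under the hypotheses of Theorem~\ref{thm:gamble}, the manager's exposure near the floor grows without bound as the reward for risk disappears. Capping withdrawals at the floor below the interest income makes the exposure vanish there.

Several questions remain open. We have not proved uniqueness, and Theorem~\ref{thm:gamble} concerns regular equilibria only. When $U$ and $B$ are the same positive power, as in the experiments of \cite{RWWY}, our existence theorem needs a cap, although the cap may be arbitrarily large. Age-dependent mortality would lead to a degenerate parabolic system, for which the one-dimensional arguments used here are not available.

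\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Maximizing over $a$ gives $\cL^{b,a}\varphi\le\rho_\gamma\varphi-(b-b_0)\varphi'$. Assumption~\ref{as:u} gives $B+G\le C\varphi$ and $U(b)\le C(b-b_0)^\gamma$. Hence $U(b)-C_0(b-b_0)\varphi'\le\varphi$ for large $C_0$, and (i) follows from Assumption~\ref{as:d}.

Let $\xi(t):=\exp(-\theta W(t)-\theta^2t/2)$. In Case II, $e^{-rt}\xi(t)(X(t)-\ux)$ is a nonnegative local supermartingale, so it stays at zero once it gets there. After that time $b=b_0$. This fact is also proved in \cite{RWWY}. It\^o's formula and (i) now give $J_i\le C_0\varphi(x)$. The supermartingale property follows from $\cL^{b,a}x^{\gamma'}\le\rho_{\gamma'}x^{\gamma'}$. This proves (ii).

Part (iii) follows from (ii) when the right-hand side is infinite. Otherwise, its failure would give a sequence along which $b$, respectively $X$, tends to infinity in measure. This contradicts (ii), applied with the utilities $b^\gamma-b_0^\gamma$ and $x^\gamma-\ux^\gamma$.\qed

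\section{Proof of Theorem~\ref{thm:ver}}\label{app:ver}
In Case I, \eqref{eq:floor} gives $K(\ux+)=s(\ux+)^+$. In Case II both sides are zero. Since $\theta a/2=K-s$, \eqref{eq:floorlaw} follows.

\medskip\noindent\textbf{Step 1: the state equation has a solution.}
The coefficients extend continuously to each endpoint of a component of $(\ux,\infty)\setminus\cZ$. Call an endpoint an \emph{exit} if it is an upward barrier on the right, a downward barrier on the left, or the floor with $b^*(\ux)=r\ux$. At every other finite endpoint the exposure vanishes and the drift points strictly inward.

Extend the coefficients by constants beyond the component. An equation with continuous coefficients has a weak solution up to explosion \cite[Chapter IV, \S2]{IW}, and this solution can leave the closed component only through an exit. Stop it there. At a barrier, continue in the adjacent component; at the floor, stay forever. The components visited form a monotone sequence. The supermartingale of Lemma~\ref{lem:basic}(ii) excludes explosion. In Case II the path may reach $\ux$ through infinitely many components, and we then keep it at $\ux$. The coefficients are bounded near $\ux$, so the result is an admissible triple.

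\medskip\noindent\textbf{Step 2: a change of variables formula.}
Consider an admissible triple. Stop it on leaving a compact set, which in Case II does not contain $\ux$. For $z\in\cZ\cup\{\ux\}$, let $L^+$ and $L^-$ be the right and left local times of $X$ at $z$. We use the It\^o--Tanaka formula, the occupation formula, and the fact that local time is right-continuous with left limits in the space variable \cite[Chapter VI, \S1]{RY}. Since $a=0$ almost everywhere on $\{X=z\}$,
\begin{equation}\label{eq:LT}
\tfrac12(\md L^+-\md L^-)=\one_{\{X=z\}}(rz-b)\,\md t.
\end{equation}
For $f=m$, and for $f=v$ when $a=a^*(X)$, we have
\begin{equation}\label{eq:ito}
\md f(X)=\one_{\{X\notin\cZ\cup\{\ux\}\}}\bigl(\cL^{b,a}f\,\md t+af'\,\md W\bigr)+\frac12\sum_z\bigl(f'(z+)\,\md L^+-f'(z-)\,\md L^-\bigr),
\end{equation}
where $L^-=0$ at $\ux$. For $m$ this holds by concavity. For $v$, replace $v'$ by $v'(z-\epsilon)$ on $(z-\epsilon,z)$ and by $v'(z+\epsilon)$ on $(z,z+\epsilon)$. Apply the It\^o--Tanaka formula and let $\epsilon\downarrow0$. The second-order term converges because $\frac12(a^*)^2v''=E-2\Sigma p$ is bounded.

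Define
\[
Y_1:=e^{-\delta_1t}v(X)+\int_0^te^{-\delta_1u}\bigl(U(b)+B(X)\bigr)\md u,\qquad
Y_2:=e^{-\delta_2t}m(X)+\int_0^te^{-\delta_2u}G(X)\,\md u.
\]
Outside $\cZ\cup\{\ux\}$, \eqref{eq:HJB} shows that $Y_i$ has nonpositive drift when only player $i$ deviates, and zero drift in equilibrium. It remains to examine the contribution of each point $z$. We omit the discount factor.

\medskip\noindent\textbf{Step 3: deviations by the retiree.}
Let $a=a^*(X)$, and let $L^x$ be the local time at $x$. The occupation formula gives $\int L^x(t)\,a^*(x)^{-2}\md x\le t$. Hence $L^+=0$ at an upward barrier and $L^-=0$ at a downward barrier.

By \eqref{eq:LT} and \eqref{eq:ito}, the contribution of an upward barrier is
\[
\one_{\{X=z\}}\bigl[U(b)+B(z)+(rz-b)p(z-)-\delta_1v(z)\bigr]\md t\le-\one_{\{X=z\}}E(z-)\,\md t\le0.
\]
At a downward barrier the same expression appears with $p(z+)$ in place of $p(z-)$. There \eqref{eq:LT} forces $rz-b\ge0$, and $p(z+)\le p(z-)$, so the same bound holds. At the floor, \eqref{eq:LT} forces $b\le r\ux$. Among such rates $b^\flat$ maximizes $U(b)+(r\ux-b)p(\ux+)$, so the contribution is nonpositive by \eqref{eq:floor}.

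\medskip\noindent\textbf{Step 4: deviations by the manager.}
Let $b=b^*(X)$. At a barrier, $\delta_2m(z)-G(z)=s(z\pm)q(z\pm)$. By \eqref{eq:LT} and \eqref{eq:ito}, the contribution is $-\frac12(q(z-)-q(z+))\,\md L^-$ at an upward barrier, and $-\frac12(q(z-)-q(z+))\,\md L^+$ at a downward barrier. Both are nonpositive by concavity. The contribution of the floor is zero by \eqref{eq:floor}.

So in each case $Y_i$ is a nonnegative local supermartingale. Removing the localization gives $J_1\le v(x)$ in Step 3 and $J_2\le m(x)$ in Step 4. In Case II we use here that no payoff accrues after $X$ reaches $\ux$.

\medskip\noindent\textbf{Step 5: equality in equilibrium.}
Let both strategies be used. At an upward barrier, $L^+=0$ and $rz-b^*(z)>0$. So \eqref{eq:LT} shows that $L^-=0$ and that $X$ spends no time at $z$. The same holds at a downward barrier, with the sides exchanged. The floor contributes zero by \eqref{eq:floor}. Hence both $Y_i$ are local martingales.

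Lemma~\ref{lem:basic}(ii) with $\gamma'\in(\gamma,1)$ makes $v(X)$ and $m(X)$ uniformly integrable over stopping times bounded by $t$. With $\gamma'=\gamma$, it gives $e^{-\delta_it}\mE X(t)^\gamma\to0$. In Case II we also have $v(\ux)=m(\ux)=0$. Therefore $J_1=v(x)$ and $J_2=m(x)$.

Near an upward barrier the drift of $X$ is positive and $L^-=0$. So $(X-z)^-$ is locally a nonnegative supermartingale, and cannot leave zero. The same applies to $(X-z)^+$ at a downward barrier.

If $b^*(\ux+)<r\ux$, the drift at the floor is positive, so the floor is not absorbing. If $b^*(\ux+)\ge r\ux$ in Case I, then $m(\ux)=0$, and $s\le K\le C(x-\ux)$ near $\ux$. Then $e^{-Ct}\xi(t)(X(t)-\ux)$ is locally a nonnegative supermartingale, and the floor is absorbing. Case II is covered by Lemma~\ref{lem:basic}(ii).\qed

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\noindent\textbf{Step 1: the linear problem.}
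Let $\mathcal K$ be the set of continuous pairs $(b,a)$ on $[\ux,L]$ with $b_0\le b\le\bar b$ and $\eta\le a\le N$. For such a pair, \eqref{eq:lin} consists of two linear problems. Since $r\ux-b^\flat\ge0$, both satisfy the maximum principle, so they have unique $C^2$ solutions. For small $\eta$ we have $C_0\varphi'(L)\ge\eta$, and Lemma~\ref{lem:basic}(i) gives $0\le v,m\le C_0\varphi$. In Case II we use here that $v(\ux)=m(\ux)=0$. Integrating the equations from $L$ bounds $v$ and $m$ in $C^2$, uniformly on $\mathcal K$.

We need a monotonicity principle. Suppose that $\frac12a^2f''+\beta f'=k:=\delta f-g$, where $\delta>0$, $\beta$ is bounded and $g$ is nondecreasing and Lipschitz. Suppose also that $f'(L)>0$, and that $f'(\ux)\le0$ implies $k(\ux)\le0$. Then $f'>0$. Indeed, with $w:=\exp\int2\beta a^{-2}\md x$, we have $(wf')'=2wk/a^2$ and $k'\le\delta f'$. So the conditions $f'\le0$, $k\le0$ persist to the right, and the conditions $f'\le0$, $k>0$ persist to the left. Either contradicts a boundary condition.

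This principle gives $q>0$. With $\beta:=s+\theta a$, we have $q'/q=2(K-\beta)/a^2$ and $K'\le\delta_2-2K(K-\beta)/a^2$. Since $K(\ux)=s(\ux)^+$, the function $K$ is bounded above, and hence so is $q'/q$. As $q(L)=\eta$, it follows that $q$ is bounded away from zero, uniformly on $\mathcal K$.

\medskip\noindent\textbf{Step 2: the fixed point.}
Map $(b,a)$ to the pair given by \eqref{eq:fb}, with $\Sigma=K-rx+I(x,p)$. By Step 1 this map of $\mathcal K$ into itself is continuous, and its range is uniformly Lipschitz. Schauder's theorem gives a solution of \eqref{eq:lin}--\eqref{eq:fb}.

For this solution, $H(x,p)=U(\bar b(x))+\tilde\beta(x)p$ with $\tilde\beta$ bounded. The monotonicity principle with $g=B+U(\bar b)$ gives $p>0$.

Where $a<N$ we have $\Sigma\le\theta a/2$, so $q'<0$. Where $a=N$ we have $q'\le2\delta_2m/N^2$, provided that $\theta N\ge\bar b(L)$. Choose $N\ge1/\eta$ so large that $q'\le\eta^2$ everywhere.

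\medskip\noindent\textbf{Step 3: the lower bound on $q_n$.}
Since $q_n'\le\eta_n^2$, a subsequence of $m_n$ converges locally uniformly on $(\ux,\infty)$ to a nondecreasing concave function $m$. It suffices to show that $m$ is strictly increasing.

Where $a=\eta$ we have $q\Sigma=\frac12\eta^2q'+\theta\eta q$, and elsewhere $\Sigma>0$. Hence
\[
\delta_2m_n-G\ge-\bar bq_n+\tfrac12\eta_n^2m_n''-\eta_n^4.
\]
Passing to the limit in distributions gives $\delta_2m\ge G-\bar bm'$. If $m$ were constant on some $[x_1,\infty)$, we would have $\delta_2m(x_1)\ge G(\infty)$, and in particular $G(\infty)<\infty$.

Let $\psi(x):=-((x_1+1-x)^+)^3$. Then $\cL^{b,a}\psi-\delta_2\psi$ is bounded above uniformly in $(b,a)$, and vanishes beyond $x_1+1$. Since $G(x_1+1)<G(\infty)$, the function
\[
\frac{G(\infty)}{\delta_2}+\epsilon\psi+\frac{\eta}{\varphi'(L)}\varphi
\]
is a supersolution of the linear problem for $m$, for some $\epsilon>0$ independent of $\eta$. As $\eta/\varphi'(L)\to0$, we obtain $\delta_2m(x_1)<G(\infty)$, a contradiction. This proves the bound on $1/q_n$. The bound on $b_n$ is given by the cap.\qed

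\section{Proof of Proposition~\ref{prop:example}}\label{app:ex}
Fix $r,\theta,\ux>0$ and $z>\ux$, and let $U'(b)=b^{\gamma-1}$. The constraints on $b$ will be inactive, so we take $I(x,\pi)=\pi^{1/(\gamma-1)}$. The additive constant in $U$ does not affect the construction of $p$, $q$ and $\Sigma$. Choose $U'(rz)<p_-<p_+$. Put $s_\pm:=rz-I(z,p_\pm)>0$ and $q_\pm:=1/s_\pm$, so that $q_->q_+$. Consider the smooth system
\[
\dot x=\frac{2\Sigma^2}{\theta^2},\qquad\dot p=E-2\Sigma p,\qquad\dot q=-\Sigma q,
\]
where $\Sigma:=1/q-rx+I(x,p)$ and $E:=H(z,p_+)-H(x,p)$.

At $(z,p_-,q_-)$ we have $\Sigma=0$, $E>0$ and $\dot\Sigma=-TE<0$. The backward orbit therefore defines $p$, $q$ and $\Sigma>0$ just to the left of $z$.

The point $(z,p_+,q_+)$ is a rest point. In the coordinates $(x,\Sigma,E)$, the linearization there is
\[
\dot x=0,\qquad\dot\Sigma=(s_++2p_+T)\Sigma-TE,\qquad\dot E=2s_+p_+\Sigma-s_+E.
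\]
The $(\Sigma,E)$ block has determinant $-s_+^2<0$. So there is exactly one positive eigenvalue, and its eigenvector has $\Sigma\ne0$. The unstable manifold is tangent to this eigenvector \cite[Theorem 3.2.1]{GH}, so one of its branches has $\Sigma>0$. This branch defines $p$, $q$ and $\Sigma$ just to the right of $z$, with $E(z+)=0$ and $\tau\to-\infty$ at $z$.

Extend $p$ and $\Sigma$ to positive smooth functions on $[\ux,\infty)\setminus\{z\}$, and extend $q$ by $q'=-\theta^2q/(2\Sigma)$. Put
\[
\omega:=H(x,p)+2\Sigma p+\frac{2\Sigma^2p'}{\theta^2},\qquad\kappa:=q\,(\Sigma+s).
\]
Both are constant near $z$. Choose the extension so that $p=x^{\gamma-1}$ and $\Sigma=\theta^2x/(2(1-\gamma))$ for large $x$. At the floor, require $\Sigma(\ux)=-s(\ux)>0$, and choose $p'(\ux)$ so that $\omega(\ux)=U(r\ux)$. Then $\kappa(\ux)=0$, $|\omega'|\le Cp$ and $|\kappa'|\le Cq$. For $\delta_1=\delta_2=\delta$, define
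\[
v:=\frac{U(r\ux)}{\delta}+\int_{\ux}^xp,\qquad m:=\int_{\ux}^xq,\qquad B:=\delta v-\omega,\qquad G:=\delta m-\kappa.
\]
Take $b_0$ small and $\bar b=kx$ with $k$ large. For large $\delta$, Assumptions~\ref{as:u}, \ref{as:d} and~\ref{as:cap}(a) hold. By construction, $(v,m)$ is a regular solution with $\cZ=\{z\}$. The point $z$ is an upward barrier, and $b(z-)>b(z+)$. Theorem~\ref{thm:ver} completes the proof.\qed

\end{document}
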